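\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\var}{\mathit{var}}
\newcommand{\eq}{\doteq}
\newcommand{\ax}[1]{\textup{\textsf{#1}}}
\newcommand{\mem}{\mathrel{\varepsilon}}

\begin{document}

\title{Unification in Matching Logic Modulo Commutativity, AC, Units and Idempotence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unification in Matching Logic Modulo C, AC, Units and Idempotence}
\institute{}
\maketitle

\begin{abstract}
In Matching Logic, the conjunction of two term patterns is their semantic unifier. Arusoaie and Lucanu proved that, for injective symbols, it equals one of the two terms constrained by their syntactic most general unifier, provided that this unifier exists. We extend their theorem to unification modulo axioms and to non-unifiable terms. The signature is finite and many-sorted. Each binary symbol may have any combination of associativity, commutativity, unit and idempotence, as long as associative symbols are commutative. We give an explicit finite specification, with an auxiliary order and without fixpoints, which proves that the conjunction equals one term constrained by a finite set of substitutions exactly when that set is a complete set of unifiers. We also axiomatise the algebras in which every unification problem is equivalent to its finite complete sets of unifiers. Finally, for one-sorted signatures with a non-constant symbol, these equivalences follow from finitely many axioms true in the free algebra, without auxiliary symbols, if and only if some symbol is associative-commutative.
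\end{abstract}

\section{Introduction}
\label{sec:intro}

Matching Logic~\cite{rosu} (ML) describes program configurations by \emph{patterns}, each of which denotes the set of elements that match it. A symbolic execution step intersects the current configuration with the left-hand side of a rule. This produces a conjunction $t_1\land t_2$ of term patterns, which a prover has to turn into a single term with a constraint.

Arusoaie and Lucanu~\cite[Theorem~1]{al} justified this step for syntactic unification. If $F$ says that the symbols are injective functions, and the Martelli--Montanari algorithm returns a most general unifier $\sigma$ of $t_1$ and $t_2$, then
\begin{equation}
\label{eq:old}
F\models\ (t_1\land t_2) \;=\; \Big(t_1\land\bigwedge\nolimits_{x\in\mathrm{dom}(\sigma)} x=x\sigma\Big).
\end{equation}
They showed that failure of the algorithm does not force $t_1\land t_2$ to be empty. Among the questions they left open are completeness, a proof independent of the algorithm, and unification modulo axioms. Kurucz, Bereczky and Horp\'acsi~\cite{kbh} later derived~\eqref{eq:old} in a sequent calculus for applicative ML, again for injective symbols and syntactically unifiable terms.

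Configurations often contain multisets and sets, to which these results do not apply. Let $+$ be associative and commutative (AC) with a unit, and let $g$ be a free symbol. One would like to prove that $(g(x)+y)\land(g(u)+v)$ equals
\[
(g(x)+y)\land\Big((x=u\land y=v)\ \lor\ \exists z.\,\big(y=g(u)+z\land v=g(x)+z\big)\Big).
\]
Injectivity cannot be assumed, since together with $x+y=y+x$ it gives $x=y$. There are now several unifiers, and they introduce new variables. The hard part of a certificate is to show that no unifier is missing, and this must be shown in every model of the specification.

\paragraph{Contributions.}
Let $\Sigma$ be a finite many-sorted signature. Let $E$ give each binary symbol any combination of associativity, commutativity, unit and idempotence in which associativity implies commutativity. Any number of such symbols may share a sort and be nested with each other and with free symbols. For a finite set $\Theta$ of substitutions, let $\phi^\Theta$ say that the variables form an instance of a member of $\Theta$.

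We construct a finite, fixpoint-free specification $F_E$, with an auxiliary order, such that for all terms $t_1,t_2$ of the same sort and all finite $\Theta$,
\[
F_E\vdash (t_1\land t_2)=(t_1\land\phi^\Theta)
\quad\text{iff}\quad
\Theta\text{ is a complete set of $E$-unifiers of }t_1,t_2 .
\]
Such a set $\Theta$ always exists, and $\Theta=\emptyset$ covers failure. Neither the axioms nor the proof refer to a unification algorithm. Equation~\eqref{eq:old} follows as a corollary, under its original hypothesis of injectivity alone.

We also determine which axioms are needed. An explicit infinite set $W_E$ holds in an $E$-algebra exactly when every unification problem is equivalent there to its finite complete sets of unifiers. For one-sorted $\Sigma$ with a non-constant symbol, we show that $W_E$ follows from finitely many $\Sigma$-axioms true in the free algebra if and only if $\Sigma$ has an AC symbol. In this respect AC unification behaves better than syntactic unification.

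\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Unification modulo $E$ & Counterpart in ML & Result\\
\hline
solutions factor through unifiers & $M\models W_E$ & Theorem~\ref{th:exact}\\
$\Theta$ is complete for $t_1\eq t_2$ & $(t_1\land t_2)=(t_1\land\phi^\Theta)$ & Theorem~\ref{th:main}\\
$t_1\eq t_2$ has no unifier & $(t_1\land t_2)=\bot$ & Theorem~\ref{th:main}\\
a correct answer of any algorithm & a derivation from finite axioms & Theorems~\ref{th:cert} and~\ref{th:dich}\\
\hline
\end{tabular}
\end{center}

\subsubsection{Paper organisation.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:unif} introduces $W_E$ and proves soundness and completeness. Section~\ref{sec:proofs} gives the finite specifications and the certificates. Earlier work is discussed in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Unification Modulo Axioms}

Throughout, $(S,\Sigma)$ is a finite many-sorted signature, and $\Var$ has a countably infinite set of variables of each sort. A symbol $f\in\Sigma_{ss,s}$ may be given any of the axioms
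\[
\begin{array}{ll@{\qquad}ll}
(\ax{A}) & f(f(x,y),z)=f(x,f(y,z)), & (\ax{C}) & f(x,y)=f(y,x),\\
(\ax{U}) & f(x,e_f)=x=f(e_f,x), & (\ax{I}) & f(x,x)=x,
\end{array}
\]
where $e_f$ is a constant of $\Sigma$. Different symbols may have the same unit. We also allow \ax{C} for $f\in\Sigma_{ss,s'}$. \emph{Every symbol with \ax{A} is assumed to have \ax{C}.} The chosen equations form the set $E$. Symbols without axioms, including the constants, are \emph{free}. An \emph{$E$-algebra} is a $\Sigma$-algebra that satisfies $E$; its carriers are taken to be nonempty and disjoint.

We write $T(Y)$ for the algebra of terms over $Y$ modulo $E$, whenever each sort has such a term, and we put $T=T(\Var)$. Its elements have the usual \emph{normal forms}. Nested occurrences of an associative symbol are flattened, units are deleted from the arguments of their symbols, and repeated arguments of idempotent symbols are merged. An application of such a symbol that is left with one argument is replaced by that argument, and one left with none by the unit. Two terms are equal modulo $E$ iff their normal forms agree up to permuting the arguments of commutative symbols. The \emph{size} $|t|$ is the number of occurrences of symbols and variables in the normal form.

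A \emph{unification problem} $P$ is a finite set of equations $u\eq v$ between terms of the same sort. A \emph{solution} of $P$ in an $E$-algebra $M$ is a valuation $\rho$ with $\rho(u)=\rho(v)$ for all of them. We regard substitutions as valuations in $T$. The \emph{$E$-unifiers} of $P$ are then its solutions in $T$.

\begin{definition}[Factoring, complete set]
Given $P$, a valuation $\rho$ in $M$ \emph{factors through} a substitution $\sigma$ if some valuation $\eta$ in $M$ satisfies $\rho(x)=\eta(x\sigma)$ for all $x\in\var(P)$. A set $\Theta$ of substitutions is \emph{complete} for $P$ if its members are $E$-unifiers of $P$ and every $E$-unifier of $P$ factors through one of them.
\end{definition}

This is the standard notion of a complete set of unifiers~\cite{bsn}. We can always enlarge $\var(P)$ by adding equations $x\eq x$.

\begin{remark}
\label{rem:assoc}
Some restriction on \ax{A} is unavoidable. If $\cdot$ is only associative and $a$ is a constant, the unifiers of $x\cdot a\eq a\cdot x$ are $x\mapsto a^n$ for $n\ge1$, and no finite set is complete.
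\end{remark}

\subsection{Matching Logic}

We use many-sorted ML without fixpoints~\cite{rosu}. Its patterns are
\[
\varphi::=x\mid f(\varphi_1,\ldots,\varphi_n)\mid\neg\varphi\mid\varphi\land\varphi\mid\exists x.\varphi .
\]
A model has nonempty carriers and interprets each symbol as a map from tuples of elements to sets of elements. Under a valuation, a variable denotes a singleton, symbols are applied pointwise, and $\neg,\land,\exists$ denote complement, intersection and union. We write $M\models\varphi$ if $\varphi$ denotes the whole carrier under every valuation. For a specification (a set of axioms) $F$, semantic consequence is written $F\models\varphi$, and derivability in the proof system of~\cite{rosu} is written $F\vdash\varphi$.

For each pair of sorts there is a \emph{definedness} symbol with the axiom $\lceil x\rceil$. It yields equality, $(\varphi=\varphi')\triangleq\neg\lceil\neg(\varphi\leftrightarrow\varphi')\rceil$, and membership, $(x\in\varphi)\triangleq\lceil x\land\varphi\rceil$. These are \emph{predicate patterns}: they denote the empty set or the whole carrier, and they can be used at any sort.

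Let $F_0$ consist of the definedness axioms, the axioms $\exists y.\,f(\bar x)=y$ for $f\in\Sigma$, and the equations $E$. Its models are the $E$-algebras. Terms are \emph{term patterns} and denote singletons. First-order formulas built from equations between terms are predicate patterns with their usual meaning. All specifications below contain $F_0$. A symbol is \emph{auxiliary} if it is neither in $\Sigma$ nor a definedness symbol.

We use two results from~\cite[Sections~10 and~11]{rosu}.
\begin{description}
\item[(ML1)] For specifications containing the definedness axioms, $F\models\varphi$ iff $F\vdash\varphi$.
\item[(ML2)] Satisfaction of a pattern is expressible by a first-order sentence about the graphs of the symbols. In particular, over $F_0$, an axiom without auxiliary symbols is equivalent to a first-order $\Sigma$-sentence.
\end{description}

\section{From Equational Unification to Matching Logic}
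\label{sec:unif}

A complete set describes the solutions of a problem in $T$. To use it in another algebra, we show that each solution there is a homomorphic image of a solution in $T$.

\subsection{Encoding complete sets in ML}

\begin{definition}
For a problem $P$, put $\phi^P\triangleq\bigwedge_{(u\eq v)\in P}u=v$. For a substitution $\sigma$, rename the variables of the terms $x\sigma$, $x\in\var(P)$, to fresh variables $\bar z$, and put
\[
\phi^\sigma\triangleq\exists\bar z.\bigwedge\nolimits_{x\in\var(P)}x=x\sigma .
\]
For a finite set $\Theta$, put $\phi^\Theta\triangleq\bigvee_{\sigma\in\Theta}\phi^\sigma$, so that $\phi^\emptyset=\bot$.
\end{definition}

A valuation satisfies $\phi^\sigma$ iff it factors through $\sigma$. When two terms $t_1,t_2$ are given, $P$ is $\{t_1\eq t_2\}$.

\begin{lemma}
\label{lem:enc}
Let $\Theta$ be finite.
\begin{enumerate}
\item $\Theta$ is complete for $P$ iff $T\models\phi^P\leftrightarrow\phi^\Theta$.
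\item For every $E$-algebra $M$ and $i\in\{1,2\}$, we have $M\models(t_1\land t_2)=(t_i\land\phi^\Theta)$ iff $M\models(t_1=t_2)\leftrightarrow\phi^\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $T$, the implication $\phi^\Theta\to\phi^P$ says that the members of $\Theta$ are $E$-unifiers. The converse implication says that every $E$-unifier factors through one of them. This proves~1.

Under a valuation $\rho$, the pattern $t_1\land t_2$ denotes $\{\rho(t_i)\}$ if $\rho(t_1)=\rho(t_2)$, and $\emptyset$ otherwise. The pattern $t_i\land\phi^\Theta$ denotes $\{\rho(t_i)\}$ if $\rho$ satisfies $\phi^\Theta$, and $\emptyset$ otherwise. This proves~2. \qed
\end{proof}

\subsection{The axioms}

Units and idempotence can make the top symbol of a term disappear. We therefore impose constructor-like axioms only on applications where this does not happen.

\begin{definition}[Proper application, head]
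An application $f(\bar a)$ in an $E$-algebra is \emph{proper} unless $f$ has \ax{U} and an argument equals $e_f$, or $f$ has \ax{I} and the two arguments are equal. An element has \emph{head} $f$ if it is the value of a proper application of $f$.

We write $a\lhd b$ if $b$ is the value of a proper application $f(\bar a)$ that has $a$ among its arguments. When $f$ has both \ax{A} and \ax{I}, we require in addition that $a\ne b$.
\end{definition}

Applications of free symbols are always proper, so a constant $c$ has head $c$. Properness is expressed by a conjunction $\pi_f(\bar x)$ of disequalities. Since $\Sigma$ is finite, $x\lhd y$ is expressed by an existential formula for each pair of sorts.

Let $+$ be an associative symbol of sort $s$. We write $M^+$ for the commutative monoid $(M_s,+,0)$. Here $0=e_+$ if $+$ has a unit; otherwise $0$ is a new neutral element adjoined to $M_s$. In $M^+$, the formula $x\le y$ means $\exists z.\,x+z=y$, and $nx$ is the sum of $n$ copies of $x$. An \emph{atom} of $M^+$ is a nonzero element that does not have head $+$.

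An adjoined $0$ is only a notational device. To eliminate it from a formula, distinguish for each variable whether it is $0$ or lies in $M_s$, and delete the zeros. An equation with two empty sides becomes $\top$, and one with exactly one empty side becomes $\bot$. Formulas about $M^+$ are thus ML patterns over $\Sigma$.

\begin{definition}
\label{def:W}
The specification $W_E$ consists of $F_0$ and the following axioms, at all appropriate sorts and for all $n\ge1$.
\begin{description}
\item[\ax{Clash}.] For distinct symbols $f,g$: \ $\pi_f(\bar x)\land\pi_g(\bar y)\to f(\bar x)\ne g(\bar y)$.
\item[\ax{Dec}.] For non-associative $f$: \ $\pi_f(\bar x)\land\pi_f(\bar y)\land f(\bar x)=f(\bar y)\to\bar x=\bar y$. If $f$ has \ax{C}, the conclusion is $\bar x=\bar y\lor(x_1=y_2\land x_2=y_1)$ instead.
\item[$\ax{Cyc}_n$.] $\neg(x_1\lhd x_2\land\cdots\land x_{n-1}\lhd x_n\land x_n\lhd x_1)$.
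\end{description}
For each associative symbol $+$, with variables ranging over $M^+$:
\begin{description}
\item[\ax{Split}.] $x\le y_1+y_2\to\exists x_1,x_2.\,(x=x_1+x_2\land x_1\le y_1\land x_2\le y_2)$.
\end{description}
For each associative symbol $+$ without \ax{I}, again over $M^+$:
\begin{description}
\item[\ax{Can}.] $x+z=y+z\to x=y$.
\item[$\ax{Div}_n$.] $nx\le ny\to x\le y$.
\end{description}
\end{definition}

The last three axioms are known as Riesz decomposition, cancellativity and unperforation.

\begin{lemma}
\label{lem:free}
Every $T(Y)$ satisfies $W_E$. Moreover, $a\lhd b$ implies $|a|<|b|$ in $T(Y)$.
\end{lemma}

\begin{proof}
A proper application of a non-associative symbol to normal forms is a normal form. This gives \ax{Dec}, and the size inequality for such symbols.

For associative $+$, normal forms identify $T(Y)^+$ with the monoid of finite multisets (finite sets, under \ax{I}) of nonzero normal forms whose top symbol is not $+$. This gives \ax{Split} and, for multisets, \ax{Can} and $\ax{Div}_n$. A proper sum has at least two members, so its top symbol is $+$. If it witnesses $a\lhd b$, then $a$ is a nonempty strict part of $b$, so $|a|<|b|$.

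Thus every proper application of $f$ has top symbol $f$, which gives \ax{Clash}. The size inequality gives $\ax{Cyc}_n$. \qed
\end{proof}

\begin{example}
Let $+$ have \ax{A}, \ax{C}, \ax{U} and \ax{I}, and let $g$ be free. The equation $x\eq y+x$ is unifiable, so the syntactic occurs check would be unsound. The equation $x\eq g(x)+y$ is refuted by $W_E$. Indeed, $x\lhd g(x)$, and $g(x)\ne0$ by \ax{Clash}. Hence either $g(x)=x$ or $g(x)\lhd x$, and both cases give a cycle.
\end{example}

\begin{example}
The axioms $\ax{Div}_n$ cannot be omitted. Let $\Sigma=\{+,0\}$ with \ax{A}, \ax{C} and \ax{U}, and consider the monoid $\{(0,0)\}\cup(\mathbb Q_{>0}\times\mathbb Z/2)$. Here $a\le b$ iff $a=b$ or the first coordinate of $a$ is smaller than that of $b$. All other axioms hold; for \ax{Split}, divide the first coordinate proportionally. The set $\{\{x\mapsto y\}\}$ is complete for $x+x\eq y+y$, but it misses the solution $x=(1,0)$, $y=(1,1)$.
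\end{example}

\subsection{Lifting solutions to unifiers}

\begin{lemma}
\label{lem:basic}
Let $M$ be an $E$-algebra satisfying \ax{Clash} and \ax{Split}, and let $+$ be associative. In $M^+$:
\begin{enumerate}
\item If $a+b=0$, then $a=b=0$.
\item If $0\ne m\le d$ and $m\ne d$, then $d$ has head $+$ and $m\lhd d$. In particular, the only nonzero element below an atom is that atom.
\item If $a\le b_1+\cdots+b_k$ with $k\ge0$, then $a=a_1+\cdots+a_k$ for some $a_j\le b_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. This is clear if $0$ is adjoined, or if one of $a,b$ is $0$. Otherwise $a+b=e_+$ with $a,b\ne e_+$. By \ax{Clash} this sum is not proper. So $+$ has \ax{I} and $a=b$, which gives the contradiction $a=e_+$.

2. Write $d=m+r$. Since $m\ne d$, we have $r\ne0$, and also $r\ne m$ if $+$ has \ax{I}. So the sum is proper and $m\lhd d$.

3. For $k=0$ use part~1. Then use induction and \ax{Split}. \qed
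\end{proof}

The next lemma treats one associative symbol in isolation. It is a known result about directed colimits of free commutative monoids~\cite{grillet,ehs} and of free semilattices~\cite{gw}. We prove it in the form we need; the induction in the cancellative case is the classical one (see~\cite{goodearl}). A \emph{formal sum} is a finite multiset of variables, or a finite set of variables if $+$ has \ax{I}.

\begin{lemma}
\label{lem:monoid}
Let $M\models W_E$ and let $+$ be associative. Let $Q$ be a finite set of equations between formal sums over a finite set $X$, and let $\rho:X\to M^+$ solve $Q$. Then there are a substitution $\sigma$ of formal sums for variables and a valuation $\eta$ in $M^+$ such that $\sigma$ makes the two sides of each equation identical and $\rho(x)=\eta(x\sigma)$ for all $x\in X$.
\end{lemma}

\begin{proof}
If $+$ has \ax{I}, replace each equation by two inequalities. For an inequality $u\le v$, the goal is $u\sigma\subseteq v\sigma$. With or without \ax{I}, it suffices to treat one constraint. Indeed, the resulting $\eta$ solves the $\sigma$-instances of the remaining constraints, and a goal that has been reached is preserved by further substitutions. Below, new variables are fresh, and variables not mentioned are left unchanged.

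\emph{Idempotent case.} Let $\rho$ solve $u\le v$. For $x\in u\setminus v$, Lemma~\ref{lem:basic}(3) gives $\rho(x)=\sum_{y\in v}a_{xy}$ with $a_{xy}\le\rho(y)$. Put
\[
x\sigma=\sum_{y\in v}z_{xy}\quad(x\in u\setminus v),
\qquad
y\sigma=y+\sum_{x\in u\setminus v}z_{xy}\quad(y\in v).
\]
Then $u\sigma\subseteq v\sigma$. Extend $\rho$ to $\eta$ by $\eta(z_{xy})=a_{xy}$. Idempotence gives $\rho(y)+a_{xy}=\rho(y)$, so $\eta$ is as required.

\emph{Cancellative case.} By \ax{Can} we may cancel common summands. The equation then has the form $\sum_i p_ix_i=\sum_j q_jy_j$, with pairwise distinct variables and positive coefficients. We use lexicographic induction on the largest coefficient $p$ and the number of variables with that coefficient. If both sides are empty, there is nothing to do. Otherwise assume, by symmetry, that $p=p_1$. Then
\[
p\,\rho(x_1)\le\sum\nolimits_j q_j\rho(y_j)\le p\sum\nolimits_j\rho(y_j),
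\]
and $\ax{Div}_p$ gives $\rho(x_1)\le\sum_j\rho(y_j)$. By Lemma~\ref{lem:basic}(3) there are $a_j,b_j$ with $\rho(x_1)=\sum_ja_j$ and $\rho(y_j)=a_j+b_j$. Substitute $x_1\mapsto\sum_ju_j$ and $y_j\mapsto u_j+v_j$, and give $u_j,v_j$ the values $a_j,b_j$. After cancellation, the new valuation solves
\[
\sum\nolimits_j(p-q_j)u_j+\sum\nolimits_{i>1}p_ix_i=\sum\nolimits_jq_jv_j .
\]
No coefficient exceeds $p$, and one variable fewer has coefficient $p$. Apply the induction hypothesis and compose the substitutions. \qed
\end{proof}

We now combine all the symbols. Each associative symbol is first lifted separately, with its own variables. The lifts are then glued along their atoms. The axiom \ax{Clash} ensures that no element receives two definitions, and $\ax{Cyc}_n$ ensures that the gluing is not circular.

\begin{lemma}[Lifting]
\label{lem:lift}
If $M\models W_E$, every solution $\rho$ in $M$ of a problem $P$ factors through an $E$-unifier of $P$.
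\end{lemma}

\begin{proof}
Let $D$ be the finite set consisting of the values under $\rho$ of the subterms of $P$ and the values of all constants. We construct a sort-preserving map $h:D\to T$ and a valuation $\eta$ in $M$ such that
\begin{align}
\eta(h(d))&=d && \text{for } d\in D, \label{eq:section}\\
h(f(\bar a))&=f(h(\bar a)) && \text{whenever $\bar a$ and $f(\bar a)$ lie in } D. \label{eq:hom}
\end{align}
This suffices. Put $x\sigma=h(\rho(x))$ for $x\in\var(P)$. By~\eqref{eq:hom} and induction, $t\sigma=h(\rho(t))$ in $T$ for every subterm $t$ of $P$. Hence $\sigma$ is an $E$-unifier, and $\rho$ factors through it by~\eqref{eq:section}.

\emph{Step 1: separate lifts.} Let $+$ be associative, of sort $s$. Take a variable $x_d$ with value $d$ for each $d\in D_s$. Apply Lemma~\ref{lem:monoid} to all equations $x_a+x_b=x_{a+b}$ with $a,b,a+b\in D_s$. In the resulting formal sums, delete the variables of value $0$, and replace every variable of value $m\ne0$ by a variable $z_{+,m}$. These new variables are distinct for distinct pairs $(+,m)$, and we put $\eta(z_{+,m})=m$.

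Deletion and replacement preserve both the values and the identities. So we obtain formal sums $\ell_+(d)$, for $d\in D_s$, such that
\begin{equation}
\label{eq:local}
\eta(\ell_+(d))=d,\qquad \ell_+(a+b)=\ell_+(a)+\ell_+(b)\quad\text{if }a,b,a+b\in D_s .
\end{equation}
If $z_{+,m}$ occurs in $\ell_+(d)$, then $0\ne m\le d$. Lemma~\ref{lem:basic} therefore gives:
\begin{enumerate}
\item[(a)] If $d=0$, then $\ell_+(d)$ is empty.
\item[(b)] If $d$ is an atom of $M^+$, then $\ell_+(d)=z_{+,d}$.
\item[(c)] If $d$ has head $+$, $m$ is an atom of $M^+$, and $z_{+,m}$ occurs in $\ell_+(d)$, then $m\lhd d$.
\end{enumerate}
For (b), the sum is nonempty and contains no variable other than $z_{+,d}$. In the cancellative case its multiplicity $k$ satisfies $kd=d$. Then $(k-1)d=0$, and so $k=1$.

\emph{Step 2: gluing.} By the axioms $\ax{Cyc}_n$, the relation $\lhd$ is well founded on the finite set $D$. By \ax{Clash}, an element has at most one head. Define $h(d)$ by recursion along $\lhd$.
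\begin{itemize}
\item If $d$ has an associative head $+$, obtain $h(d)$ from $\ell_+(d)$ by replacing $z_{+,m}$ with $h(m)$ for every atom $m$ of $M^+$ that lies in $D$. By (c), the values needed are already defined. The sum is nonempty, because $d\ne0$ by \ax{Clash}.
\item If $d=f(\bar a)$ is a proper application of a non-associative symbol with $\bar a$ in $D$, put $h(d)=f(h(\bar a))$. By \ax{Dec}, this element of $T$ does not depend on the choice of $\bar a$. In particular, $h(c)=c$ for each constant $c$.
\item Otherwise let $h(d)$ be a fresh variable $z_d$, and put $\eta(z_d)=d$.
\end{itemize}
Extend $\eta$ arbitrarily to all variables. Equation~\eqref{eq:section} follows by induction along $\lhd$, using~\eqref{eq:local}.

\emph{Step 3: proof of~\eqref{eq:hom}.} Let $f$ be non-associative. For a proper application, \eqref{eq:hom} holds by definition. An improper application is $f(a,e_f)$ or $f(e_f,a)$ under \ax{U}, or $f(a,a)$ under \ax{I}. Since $h$ fixes the constants, both sides of~\eqref{eq:hom} then equal $h(a)$.

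Let $+$ be associative, of sort $s$. Let $\tau$ be the monoid homomorphism from formal sums to $T^+$ that sends $z_{+,m}$ to $h(m)$ if $m\in D$ is an atom of $M^+$, and to $z_{+,m}$ otherwise. Then
\[
h(d)=\tau(\ell_+(d))\qquad\text{for \emph{every} } d\in D_s .
\]
This holds by (a) if $d=0$, by (b) if $d$ is an atom, and by definition if $d$ has head $+$. Applying $\tau$ to the second identity in~\eqref{eq:local} gives $h(a+b)=h(a)+h(b)$. \qed
\end{proof}

Lifting also yields the known fact that unification modulo $E$ is finitary.

\begin{lemma}
\label{lem:fin}
Every problem has a finite complete set.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lift}, no valuation in a model of $W_E$ satisfies $\phi^P$ together with $\neg\phi^\sigma$ for all $E$-unifiers $\sigma$. By first-order compactness, $W_E\models\phi^P\to\phi^\Theta$ for some finite set $\Theta$ of $E$-unifiers. This implication holds in $T$ by Lemma~\ref{lem:free}, so $\Theta$ is complete. \qed
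\end{proof}

\subsection{Soundness and completeness}

A formula is \emph{positive existential} if it is built from equations between terms, $\top$ and $\bot$ by $\land$, $\lor$ and $\exists$. An implication between two such formulas is \emph{coherent}.

\begin{theorem}[The exact axioms]
\label{th:exact}
For an $E$-algebra $M$, the following are equivalent.
\begin{enumerate}
\item $M\models W_E$.
\item Every solution in $M$ of every problem factors through an $E$-unifier.
\item $M$ satisfies every coherent implication that holds in $T$.
\item $M\models\phi^P\leftrightarrow\phi^\Theta$ for every problem $P$ and every finite $\Theta$ complete for $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$ is Lemma~\ref{lem:lift}.

$2\Rightarrow3$. Let $T\models\psi\to\psi'$, and let $\rho$ satisfy $\psi$ in $M$. Write $\psi$ as a disjunction of formulas $\exists\bar y.\phi^P$ with $\bar y$ fresh. After changing $\rho$ on $\bar y$, it solves one of these problems $P$. Enlarge $\var(P)$ to contain the free variables of $\psi'$. By~2, there are an $E$-unifier $\sigma$ and a valuation $\eta$ with $\rho(x)=\eta(x\sigma)$ on $\var(P)$. In $T$, the valuation $\sigma$ satisfies $\psi$, hence $\psi'$. The homomorphism $T\to M$ induced by $\eta$ preserves positive existential formulas, so $\rho$ satisfies $\psi'$.

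$3\Rightarrow1$. By Lemma~\ref{lem:free}, it suffices to write the axioms as conjunctions of coherent implications. The axioms \ax{Clash}, \ax{Dec} and $\ax{Cyc}_n$ are universal, so we can take their clause forms. The axioms \ax{Split}, \ax{Can} and $\ax{Div}_n$ are coherent. Eliminating an adjoined $0$ turns each of them into finitely many coherent implications.

Finally, $3\Rightarrow4$ follows from Lemma~\ref{lem:enc}(1), and $4\Rightarrow2$ from Lemma~\ref{lem:fin}. \qed
\end{proof}

\begin{definition}[Adequate specification]
A specification $F\supseteq F_0$, possibly with auxiliary symbols, is \emph{adequate} if $T$ expands to a model of $F$, and $F\models\phi^P\leftrightarrow\phi^\Theta$ whenever $\Theta$ is a finite complete set for a problem $P$.
\end{definition}

By Theorem~\ref{th:exact}, the second condition is equivalent to $F\models W_E$. Together with Lemma~\ref{lem:free}, this shows that $W_E$ is adequate and that it is the weakest adequate specification.

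\begin{theorem}[Soundness and completeness]
\label{th:main}
Let $F$ be $W_E$ or any other adequate specification. Let $t_1,t_2$ be terms of the same sort, let $\Theta$ be a finite set of substitutions, and let $i\in\{1,2\}$. Then
\[
F\models(t_1\land t_2)=(t_i\land\phi^\Theta)
\quad\text{iff}\quad
\Theta\text{ is complete for }t_1\eq t_2 .
\]
Such a set $\Theta$ exists for every pair $t_1,t_2$. In particular, $F\models(t_1\land t_2)=\bot$ iff $t_1$ and $t_2$ have no $E$-unifier.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:enc}(2), the left-hand side is equivalent to $F\models(t_1=t_2)\leftrightarrow\phi^\Theta$. If $\Theta$ is complete, this holds by adequacy. Conversely, if it holds, then the equivalence is true in $T$, and $\Theta$ is complete by Lemma~\ref{lem:enc}(1). Existence is Lemma~\ref{lem:fin}. For the last claim take $\Theta=\emptyset$. \qed
\end{proof}

\subsubsection{The syntactic case.}
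Theorem~1 of~\cite{al} assumes neither \ax{Clash} nor $\ax{Cyc}_n$. We recover it under the same hypotheses by taking a product with $T$. The argument applies to every idempotent most general unifier, however it was computed. The unifiers returned by the Martelli--Montanari algorithm are of this kind.

\begin{corollary}
\label{cor:old}
Let $E=\emptyset$, and let $F$ consist of $F_0$ and the injectivity axioms \ax{Dec}. If $\sigma$ is an idempotent most general unifier of $t_1$ and $t_2$, then~\eqref{eq:old} holds.
\end{corollary}

\begin{proof}
Let $M\models F$, and let $\rho$ be a valuation in $M$. If $\rho(x)=\rho(x\sigma)$ for all $x$, then $\rho(t_1)=\rho(t_1\sigma)=\rho(t_2\sigma)=\rho(t_2)$.

Conversely, suppose that $\rho(t_1)=\rho(t_2)$. Let $P$ be $t_1\eq t_2$, with $\var(P)$ enlarged by the variables in the domain and range of $\sigma$. The product $M\times T$ satisfies \ax{Dec}, because both factors do. All applications are proper, so the projection to $T$ preserves heads and $\lhd$. Hence $M\times T$ also satisfies \ax{Clash} and $\ax{Cyc}_n$.

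The valuation $x\mapsto(\rho(x),x\sigma)$ solves $P$ in $M\times T$. By Theorem~\ref{th:exact}, it factors through $\sigma$. Projecting to $M$ gives $\eta$ with $\rho(x)=\eta(x\sigma)$ on $\var(P)$. For these variables, $\rho(x\sigma)=\eta(x\sigma\sigma)=\eta(x\sigma)=\rho(x)$. So the two sides of~\eqref{eq:old} denote the same set. \qed
\end{proof}

\subsubsection{Soundness alone.}
One might hope that, modulo axioms too, fewer assumptions suffice for unifiable terms. A single commutative symbol can rule this out, since a failing problem can be hidden in one branch of a successful one.

\begin{proposition}
\label{prop:forced}
Let $\Sigma$ be one-sorted, with a free binary symbol $\langle\cdot,\cdot\rangle$ and a commutative symbol $\circ$. Let $M$ be an $E$-algebra with at least two elements. Suppose that $M\models(t_1\land t_2)=(t_1\land\phi^\Theta)$ for all \emph{$E$-unifiable} $t_1,t_2$ and all their finite complete sets $\Theta$. Then $M\models W_E$.
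\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:enc} and~\ref{lem:fin}, every solution in $M$ of a single unifiable equation factors through an $E$-unifier. We verify condition~2 of Theorem~\ref{th:exact}. Let $\rho$ solve a nonempty problem $P$. By pairing, combine $P$ into one equation $u\eq v$. It has the same variables and $E$-unifiers as $P$, and $\rho$ solves it. If it is unifiable, we are done.

Otherwise take fresh variables $x,y$ and consider
\[
\langle u,x\rangle\circ\langle v,y\rangle\ \eq\ \langle v,x\rangle\circ\langle u,y\rangle .
\]
This equation has the $E$-unifier $x\mapsto y$. By normal forms, every $E$-unifier makes $\langle u,x\rangle$ equal to $\langle v,x\rangle$ or to $\langle u,y\rangle$. The first case is impossible, so every $E$-unifier identifies $x$ and $y$. Now change $\rho$ so that $x$ and $y$ have distinct values. This gives a solution in $M$ that factors through no $E$-unifier, a contradiction. \qed
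\end{proof}

\section{Generating Proofs from Finitely Many Axioms}
\label{sec:proofs}

The specification $W_E$ has two infinite families of axioms, $\ax{Div}_n$ and $\ax{Cyc}_n$. We replace each of them by finitely many stronger axioms that are still true of terms.

\subsection{A finite specification}

For an associative symbol $+$ without \ax{I}, the following axiom over $M^+$ says that the common part of two multisets can be removed.
\begin{description}
\item[\ax{Diff}.] $\exists z,u,v.\ \big(x=z+u\ \land\ y=z+v\ \land\ \forall w.\,(w\le u\land w\le v\to w=0)\big)$.
\end{description}
The next argument is the usual proof that lattice-ordered abelian groups are unperforated.

\begin{lemma}
\label{lem:diff}
Every $T(Y)$ satisfies \ax{Diff}. In an $E$-algebra, \ax{Clash}, \ax{Split}, \ax{Can} and \ax{Diff} imply every $\ax{Div}_n$.
\end{lemma}

\begin{proof}
In $T(Y)^+$, take for $z$ the intersection of the multisets $x$ and $y$.

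For the second claim, let $nx\le ny$ and take $z,u,v$ from \ax{Diff}. Cancelling $nz$ gives $nu\le nv$, so $u\le nv$. By Lemma~\ref{lem:basic}(3), $u=u_1+\cdots+u_n$ with $u_k\le v$. Also $u_k\le u$, so each $u_k$ is $0$. Hence $x=z\le y$. \qed
\end{proof}

For acyclicity we use an auxiliary order, as Kov\'acs, Robillard and Voronkov~\cite{krv} do for free constructors. For each pair of sorts add a unary symbol $\mathit{below}$, not required to be functional, and write $x<y$ for $x\in\mathit{below}(y)$.
\begin{description}
\item[\ax{Ord}.] $\neg(x<x)$, \qquad $x<y\land y<z\to x<z$, \qquad $x\lhd y\to x<y$.
\end{description}

\begin{definition}
The specification $F_E$ consists of $F_0$, \ax{Clash}, \ax{Dec}, \ax{Split}, \ax{Can}, \ax{Diff} and \ax{Ord}, each for the symbols and sorts to which it applies.
\end{definition}

\begin{theorem}[Certificates]
\label{th:cert}
The specification $F_E$ is finite and adequate, and every $T(Y)$ expands to a model of it. For terms $t_1,t_2$ of the same sort, finite $\Theta$ and $i\in\{1,2\}$,
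\[
F_E\vdash(t_1\land t_2)=(t_i\land\phi^\Theta)
\quad\text{iff}\quad
\Theta\text{ is complete for }t_1\eq t_2 .
\]
From $t_1$ and $t_2$ one can compute a complete set together with such a derivation.
\end{theorem}

\begin{proof}
Finiteness follows from that of $(S,\Sigma)$. In $T(Y)$, interpret $a<b$ as $|a|<|b|$. By Lemmas~\ref{lem:free} and~\ref{lem:diff}, this gives a model of $F_E$. The axioms \ax{Ord} imply every $\ax{Cyc}_n$, and Lemma~\ref{lem:diff} gives every $\ax{Div}_n$. So $F_E\models W_E$, and $F_E$ is adequate. The displayed equivalence follows from Theorem~\ref{th:main} and (ML1).

For the last claim, enumerate the derivations from $F_E$ until one ends in a pattern of the displayed form. By Lemma~\ref{lem:fin}, the search stops. \qed
\end{proof}

Thus every finite complete set, whichever algorithm produced it, has a certificate over one fixed list of axioms, and no incorrect answer has one. If every sort has a ground term, the certified equalities hold in the initial algebra $T(\emptyset)$. We do not claim any bound on the size of the derivations.

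The same axioms suffice beyond conjunctions of two terms. Call a pattern \emph{positive} if it is built from variables and $\bot$ using the symbols of $\Sigma$, definedness, $\land$, $\lor$ and $\exists$, nested in any way.

\begin{corollary}
\label{cor:pos}
Let $\varphi,\varphi'$ be positive patterns of the same sort.
\begin{enumerate}
\item $F_E\vdash\varphi\to\varphi'$ iff $T\models\varphi\to\varphi'$.
\item If $\bar x$ are the free variables of $\varphi$, then $F_E$ proves that $\varphi$ equals a finite disjunction of patterns $\exists\bar z.\,(t\land\bar x=\bar u)$, where $t$ and $\bar u$ are terms over fresh variables $\bar z$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $y$ be fresh. By induction on $\varphi$, the predicate $y\in\varphi$ is equivalent over $F_0$ to a positive existential formula. Indeed, $y\in x$ is $y=x$, and $y\in\lceil\psi\rceil$ is $\exists y'.\,y'\in\psi$. Also, $y\in f(\bar\psi)$ is $\exists\bar y.\,(y=f(\bar y)\land\bigwedge_k y_k\in\psi_k)$, and membership commutes with $\bot,\land,\lor,\exists$.

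So $\varphi\to\varphi'$ holds in an $E$-algebra iff the coherent implication $y\in\varphi\to y\in\varphi'$ does. Part~1 follows from Theorem~\ref{th:exact}, adequacy and (ML1).

For part~2, write $y\in\varphi$ as a disjunction of formulas $\exists\bar w.\phi^P$ with $\var(P)=\{y,\bar x,\bar w\}$. Replace each $\phi^P$ by $\phi^\Theta$ for a finite complete set $\Theta$, and eliminate $\bar w$ using its defining equations. This gives a disjunction of formulas $\exists\bar z.\,(y=t\land\bar x=\bar u)$. Each of them says that $y$ matches $\exists\bar z.\,(t\land\bar x=\bar u)$. Now apply (ML1). \qed
\end{proof}

\subsection{Removing the auxiliary order}

\emph{In this subsection $\Sigma$ is one-sorted.} If $\Sigma$ has an associative symbol $+$, a single element can store the relevant members of a cycle of any length. One axiom, modelled on the foundation axiom of set theory, then excludes all cycles. Fix such a symbol, and write $x\mem y$ for ``$x$ is an atom of $M^+$ and $x\le y$''.
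\begin{description}
\item[\ax{Fnd}.] $(\exists x.\,x\mem y)\to\exists x.\,\big(x\mem y\land\neg\exists x',w.\,(x'\mem y\land x'\le w\land w\lhd x)\big)$.
\end{description}

\begin{lemma}
\label{lem:fnd}
Every $T(Y)$ satisfies \ax{Fnd}. The specification obtained from $F_E$ by replacing \ax{Ord} with \ax{Fnd} is adequate.
\end{lemma}

\begin{proof}
In $T(Y)$, choose $x\mem y$ of least size. If $x'\mem y$ and $x'\le w\lhd x$, then $|x'|\le|w|<|x|$, which is impossible. So \ax{Fnd} holds.

By Lemma~\ref{lem:diff}, it remains to derive $\ax{Cyc}_n$. Suppose that a model has a $\lhd$-cycle. Label each step with the symbol of an application that witnesses it. A step $a\lhd b$ labelled $+$ satisfies $a\le b$ and $a\ne b$. The disequality holds by definition if $+$ has \ax{I}, and by \ax{Can} otherwise. Moreover, $\le$ is antisymmetric, either by idempotence or by \ax{Can} and Lemma~\ref{lem:basic}(1). So some step is not labelled $+$.

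Let $K\ne\emptyset$ be the set of targets of the steps not labelled $+$. Their heads are non-constant symbols other than $+$, so they are atoms by \ax{Clash}. Put $y=\sum_{a\in K}a$. Every $a\in K$ satisfies $a\mem y$. Conversely, let $x\mem y$. By Lemma~\ref{lem:basic}(3), $x=\sum_{a\in K}x_a$ with $x_a\le a$, and some $x_a$ is nonzero. Since $x_a$ lies below the atoms $a$ and $x$, Lemma~\ref{lem:basic}(2) gives $x=x_a=a$. Thus $x\mem y$ iff $x\in K$.

Let $x\in K$, and let $w\lhd x$ be a step of the cycle not labelled $+$. Walk backwards from $w$ for as long as the steps are labelled $+$. The walk ends at some $x'\in K$ with $x'\le w$. As $x\in K$ was arbitrary, $y$ violates \ax{Fnd}. \qed
\end{proof}

Without associative symbols no such axiom exists. To prove this, let $W_E^*$ be $W_E$ together with the sentences saying that infinitely many elements have no head. The variables have no head in $T$, so $T\models W_E^*$. For $E=\emptyset$ the next lemma belongs to Mal'cev's theory of locally free algebras~\cite{malcev,maher}; see also~\cite{comon}. We give a back-and-forth proof that allows \ax{C}, \ax{U} and \ax{I}.

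\begin{lemma}
\label{lem:complete}
If no symbol is associative, any two models of $W_E^*$ satisfy the same first-order sentences.
\end{lemma}

\begin{proof}
By passing to elementary extensions, we may assume that the two models $M,N$ are $\aleph_1$-saturated. Each then has uncountably many headless elements. Call a subset \emph{closed} if it contains the constants and the $\lhd$-predecessors of its members. By \ax{Clash} and \ax{Dec}, each element has finitely many predecessors. So every countable set lies in a countable closed set.

Call $h:K\to N$ \emph{good} if $K\subseteq M$ is countable and closed, and
\begin{enumerate}
\item[(i)] $h$ is injective;
\item[(ii)] $h$ sends headless elements to headless elements;
\item[(iii)] $h(f(\bar a))=f(h(\bar a))$ for every proper application with value in $K$.
\end{enumerate}
The map that matches the constants of $M$ with those of $N$ is good. A good map is injective and fixes the constants, so $f(\bar a)$ is proper iff $f(h(\bar a))$ is.

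Suppose that $h(a)=g(\bar b)$ is a proper application. By (ii), $a=f(\bar a)$ for some proper application. By (iii), \ax{Clash} and \ax{Dec}, we have $g=f$ and $\bar b=h(\bar a)$, up to a swap if $f$ has \ax{C}. It follows that $h(K)$ is closed and that $h^{-1}$ is good. Improper applications are determined by \ax{U} and \ax{I}. Hence good maps are partial isomorphisms for the graphs of the symbols. By symmetry and the back-and-forth criterion, it remains to extend $h$ to any countable closed $K'\supseteq K$.

Conditions (i)--(iii) on the new values form a countable set of formulas with parameters in $h(K)$. By saturation, it suffices to satisfy those that mention only new elements from a given finite set $L\subseteq K'\setminus K$. Since $\lhd$ is acyclic, we can list $L$ with predecessors first. Treat each $d\in L$ in turn.
\begin{itemize}
\item If $d=f(\bar a)$ is a proper application with $\bar a$ in $K\cup L$, put $h(d)=f(h(\bar a))$. This is well defined by \ax{Clash} and \ax{Dec}.
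\item Otherwise let $h(d)$ be a headless element outside the current, countable, image of $h$.
\end{itemize}
Only injectivity in the first case needs checking. The application $f(h(\bar a))$ is proper, because $h$ is injective so far. Suppose that its value is $h(d')$ for some $d'$ already in the domain. Then $h(d')$ has a head. So $d'=g(\bar a')$ and $h(d')=g(h(\bar a'))$ are proper applications, by goodness if $d'\in K$ and by construction otherwise. Now \ax{Clash}, \ax{Dec} and injectivity give $g=f$ and $\bar a'=\bar a$, up to a permitted swap. Hence $d'=d$, a contradiction. \qed
\end{proof}

\begin{theorem}
\label{th:dich}
Let $\Sigma$ be one-sorted with at least one non-constant symbol. A finite adequate specification without auxiliary symbols exists iff some symbol of $\Sigma$ is associative (and hence commutative).
\end{theorem}

\begin{proof}
If some symbol is associative, use Lemma~\ref{lem:fnd}. Suppose that none is, and let $F\supseteq F_0$ be finite, without auxiliary symbols, and true in $T$. By (ML2) and Lemma~\ref{lem:complete}, $W_E^*\models F$. By compactness there is $n\ge2$ such that $F$ follows from $W_E^*$ without the axioms $\ax{Cyc}_k$, $k\ge n$. We build a model of these axioms that violates $\ax{Cyc}_n$.

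Start with pairwise distinct elements: the constants, $z_0,z_1,\ldots$, and $c_0,\ldots,c_{n-1}$. Choose a non-constant symbol $f$ and put $f(c_i,z_0,\ldots,z_0)=c_{(i+1)\bmod n}$. In countably many rounds, add a new element as the value of each proper application that has no value yet. Throughout, identify applications that differ by swapping the arguments of a commutative symbol. Evaluate improper applications according to \ax{U} and \ax{I}.

The result is an $E$-algebra that satisfies \ax{Clash} and \ax{Dec}, and the $z_j$ are headless. The predecessors of an added element come from earlier rounds, and the predecessors of an initial element are initial. So every $\lhd$-cycle runs around the $c_i$, and its length is a multiple of $n$. This algebra satisfies $F$ but not $\ax{Cyc}_n$. Hence $F\not\models W_E$, and $F$ is not adequate. \qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

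For finite signatures with the axioms \ax{A}, \ax{C}, \ax{U} and \ax{I}, where \ax{A} implies \ax{C}, finite complete sets of unifiers describe the conjunctions of term patterns exactly. The weakest specification that makes every unification problem equivalent to its complete sets is $W_E$, and the finite specification $F_E$ suffices for all certificates. For this class of theories, this answers the questions of~\cite{al} on completeness, on independence from the algorithm, and on unification modulo axioms.

\paragraph{Related work.}
The closest results are those of~\cite{al,kbh}, which concern syntactic unification. Arusoaie and Lucanu also generate proof objects for syntactic antiunification~\cite{al2}. Chen, Lucanu and Ro\c{s}u capture initial algebras modulo equations using least fixpoints~\cite{clr}, and relate constrained constructor patterns to ML~\cite{clr2}. In the initial algebra, the equality of Theorem~\ref{th:main} follows directly from the definition of a complete set. However, validity in ML with fixpoints is not recursively enumerable~\cite{cr}, so semantic truth there does not by itself supply a derivation. Our derivations use neither fixpoints nor induction.

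For $E=\emptyset$, the specification $W_E$ is the equality theory of Mal'cev and Clark~\cite{malcev,clark}. Condition~4 of Theorem~\ref{th:exact} is a form of the \emph{unification completeness} of Jaffar, Lassez and Maher~\cite{jlm}. It can be obtained by postulating one equivalence for each problem, and general methods~\cite{kleene} give finite axiomatisations with extra predicates. Axioms obtained in that way encode a unification algorithm, which then has to be trusted.

Structural axioms are known in several special cases. St\"orr and Thielscher~\cite{st} use a refinement axiom for the AC symbol with unit that builds the states of the fluent calculus. Dovier, Piazza and Rossi~\cite{dpr} treat sets and multisets built by inserting one element at a time, with infinite acyclicity schemes. Dovier, Piazza and Pontelli~\cite{dpp} study structures and constraints for a union symbol. Comon~\cite{comon} completely axiomatises the term algebras of quasi-free theories, and decides the existential fragment for AC symbols.

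Condition~2 of Theorem~\ref{th:exact} is the analogue for $E$-algebras of the equational criterion for flat modules~\cite{lazard}. Its single-symbol case, Lemma~\ref{lem:monoid}, is due to~\cite{grillet,ehs,gw}. Replacing alien subterms by variables and solving along an order is the basic idea of combination algorithms~\cite{bs}; Lemma~\ref{lem:lift} applies it to the elements of an arbitrary model. To our knowledge, the exact axiomatisation for arbitrary combinations of the symbols considered here, its explicit finite strengthenings, and the dichotomy of Theorem~\ref{th:dich} are new.

\paragraph{Future work.}
Our certificates are obtained through the completeness of the proof system. Extracting short ones from the trace of a practical AC unification algorithm, and checking them mechanically, remains to be done. We have not treated subsorts, or the many-sorted version of Theorem~\ref{th:dich}. For associativity without commutativity, Remark~\ref{rem:assoc} excludes a theorem covering all pairs of terms. One may still ask for natural finite axioms that certify the finite complete sets that do exist.

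\end{document}
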